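\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm, enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Hm}{\mathbb{H}_-}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sch}{Sch}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\title{On the conformal structure of Gaussian fluctuations in polynomial ensembles and random matrix models with external source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine all Gaussian limits of the centered smooth linear statistics of polynomial ensembles, a class that contains the Hermitian matrix models with arbitrary weight and external source. On any scale, every such limit is obtained from the Gaussian free field on the half-plane or the plane by a univalent map, and every univalent map occurs for some sequence of polynomial ensembles. A limit is Gaussian as soon as its third and fourth cumulants vanish. It also suffices that, for each $z$ in an open set, $\Tr(z-M)^{-1}$ is asymptotically Gaussian, or that the mean of $\det(z-M)/\det(\bar z-M)$ tends to zero there. As an application we prove a central limit theorem for the model with an arbitrary external source and a smooth confining potential whose second derivative is bounded above, in every mesoscopic window where the mean density is bounded below. The proofs combine a Fay identity with positivity.
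\end{abstract}

\section{Introduction} \label{sec:intro}

This paper determines which Gaussian fields can describe the eigenvalue fluctuations of polynomial ensembles, among them the Hermitian random matrix models with external source. Baik and Wang \cite{BW} showed that expectations in the model with a source of rank $m$ are determinants of rank one expectations, and they traced this to the Fay identity of a KP $\tau$ function. Such identities are normally used to compute in a given model. We use one as a constraint that survives in every limit. The constraint turns out to force conformal invariance of Gaussian fluctuations, and it reduces the joint central limit theorem to a statement about one resolvent at a time.

\bigskip

We begin with the models. Let $\Delta(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j)$. A \emph{polynomial ensemble} \cite{KS} of size $d\ge1$ is a probability measure on $\R^d$ of the form
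\begin{equation}\label{eq:PE}
	\Delta(\lambda)\det\big[\varphi_j(\lambda_k)\big]_{j,k=1}^d\prod_{k=1}^d\mu(d\lambda_k),
\end{equation}
where $\mu$ is a $\sigma$-finite measure on $\R$ and the $\varphi_j$ are real functions with $x^l\varphi_j\in L^1(\mu)$ for $0\le l<d$. The basic example is the spectrum of a $d\times d$ Hermitian matrix with distribution
\begin{equation}\label{eq:source}
	\frac1{Z}\det(W(M))\,e^{\Tr(AM)}\,dM,
\end{equation}
where $W\ge0$ is a weight with finite exponential moments and $A$ is a Hermitian matrix. By the Harish-Chandra--Itzykson--Zuber formula, the $\varphi_j$ are then multiples of $x^le^{ax}W(x)$, with $a$ an eigenvalue of $A$ and $l$ less than its multiplicity. Other examples are the orthogonal and multiple orthogonal polynomial ensembles, continuous or discrete, the Muttalib--Borodin ensembles, and the squared singular values of products of complex Ginibre matrices.

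Let $\Hp$ and $\Hm$ be the upper and lower half-planes, and $\cD=\Hp\cup\Hm$. For a bounded function $f$ and $z\in\cD$, set
\begin{equation}
	X(f):=\sum_{j=1}^df(\lambda_j)-\E\sum_{j=1}^df(\lambda_j),\qquad g(z):=X\Big(\frac1{z-\cdot}\Big),
\end{equation}
and let $P(z):=\prod_j(z-\lambda_j)$. We call $g$ the \emph{fluctuation field}. It is a random holomorphic function with $g(\bar z)=\overline{g(z)}$. A \emph{limit field} is a limit in law, for the topology of locally uniform convergence, of the fluctuation fields $g_n$ of some sequence of polynomial ensembles. We will see that every sequence has a convergent subsequence, and that along it the statistics $X_n(f)$, $f\in C^2_c(\R)$, converge jointly. An affine image of a polynomial ensemble is again one. Hence this notion covers the global, mesoscopic and microscopic scales at any point of the spectrum.

For a univalent (holomorphic and injective) function $\omega$, define
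\begin{equation}\label{eq:Comega}
	C_\omega(z,w):=\frac{\omega'(z)\omega'(w)}{(\omega(z)-\omega(w))^2}-\frac1{(z-w)^2}.
\end{equation}
We consider two families of centered Gaussian fields with $g(\bar z)=\overline{g(z)}$. Gaussian laws are allowed to be degenerate throughout.
\begin{enumerate}[label=(\Roman*)]
\item Let $\omega:\Hp\to\Hp$ be univalent, and extend it by $\omega(\bar z)=\overline{\omega(z)}$. The field $\cG_\omega$ has $\E\, g(z)g(w)=C_\omega(z,w)$ for all $z,w\in\cD$.
\item Let $\omega:\Hp\to\C$ be univalent. The field $\cG^\circ_\omega$ has $\E\, g(z)g(w)=C_\omega(z,w)$ and $\E\, g(z)g(\bar w)=-(z-\bar w)^{-2}$ for $z,w\in\Hp$.
\end{enumerate}
These are Gaussian free fields seen from a subdomain. Take the free field on $\Hp$ with zero boundary values in case (I), or on the whole plane in case (II), with covariance singularity $-\log|z-w|$. Let $\mathfrak h$ be its harmonic part in the domain $\omega(\Hp)$. Differentiating the difference of the two Green functions shows that $\sqrt2\,i\,\partial_z(\mathfrak h\circ\omega)$ has the above covariance.

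Our main theorem says that this list is complete and that all of it occurs.

\begin{thm}\label{thm:main}
The Gaussian limit fields of polynomial ensembles are exactly the fields $\cG_\omega$ and $\cG^\circ_\omega$. The two families are disjoint. The field determines $\omega$ up to composition on the left with an automorphism of $\Hp$ in case {\rm(I)}, and with a M\"obius transformation in case {\rm(II)}.
\end{thm}

For example, the GUE on the global scale gives $\cG_\phi$ with
\begin{equation}\label{eq:phi}
	\phi(z)=\tfrac12\big(z+\sqrt{z^2-4}\big),
\end{equation}
and on mesoscopic scales in the bulk it gives $\cG^\circ_{\rm id}$. We realize the general case by the GUE with a random external source. In all cases
\begin{equation}\label{eq:diag}
	\E\,g(z)^2=\frac16\Sch\omega(z),\qquad \E|g(z)|^2=\frac1{4(\Im z)^2}-\frac{|\omega'(z)|^2}{4(\Im\omega(z))^2},
\end{equation}
where $\Sch$ is the Schwarzian derivative and the last term is absent in case (II). So a Gaussian limit is determined by its one-point variances.

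Not every limit is Gaussian, as the multi-cut unitary ensembles show \cite{Pastur}. The next two theorems tell when it is.

\begin{thm}\label{thm:criteria}
Let $U\subset\Hp$ be open and non-empty. For any sequence of polynomial ensembles, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item Every subsequential limit of $g_n$ is one of the fields $\cG_\omega$, $\cG^\circ_\omega$.
\item For every real $f\in C_c^\infty(\R)$, the third and fourth cumulants of $X_n(f)$ tend to zero.
\item For each $z\in U$, every subsequential limit of $g_n(z)$ is a Gaussian vector in $\C=\R^2$.
\end{enumerate}
\end{thm}

Neither cumulant can be dropped from (b). Indeed, a single particle that takes two values with probabilities $p$ and $1-p$ is a polynomial ensemble. All its third cumulants vanish if $p=1/2$, and all its fourth cumulants vanish if $p(1-p)=1/6$.

\begin{thm}\label{thm:phase}
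Suppose that a sequence of polynomial ensembles satisfies
\begin{equation}\label{eq:phase}
	\E\bigg[\frac{P_n(z)}{P_n(\bar z)}\bigg]\to0,\qquad\text{or equivalently}\qquad \E|g_n(z)|^2\to\frac1{4(\Im z)^2},
\end{equation}
for all $z$ in a non-empty open subset of $\Hp$. Then every subsequential limit of $g_n$ is Gaussian, of the form $\cG^\circ_\omega$.
\end{thm}

The variance in \eqref{eq:phase} can never exceed the stated limit. A central limit theorem therefore follows from a lower bound on a variance. For the model \eqref{eq:source} such a bound can be proved uniformly in the source.

\begin{thm}\label{thm:meso}
Fix $K,c>0$. Consider \eqref{eq:source} with an arbitrary Hermitian matrix $A=A_d$ and $W=e^{-dV_d}$, where $V_d$ is smooth, $V_d''\le K$ on $\R$, and $\int e^{ax}W(x)dx<\infty$ for all real $a$. Let $x_d\in\R$, $\eta_d\to0$ and $d\eta_d\to\infty$. Assume that the expected number of eigenvalues in $[x_d-\eta_d,x_d+\eta_d]$ is at least $c\,d\eta_d$. Then for every real $f\in C^2_c(\R)$, the variable $X\big(f((\cdot-x_d)/\eta_d)\big)$ converges in law, as $d\to\infty$, to a centered Gaussian with variance
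\begin{equation}\label{eq:H12}
	\frac1{4\pi^2}\iint_{\R^2}\bigg(\frac{f(x)-f(x')}{x-x'}\bigg)^2dx\,dx'.
\end{equation}
\end{thm}

There is no condition on the rank or the norm of $A_d$, the potential need not be convex or analytic, and no limiting density is assumed. The density condition says that the window lies in the bulk. If a fixed interval of length $L$ is cut into windows, those that violate the condition contain on average at most $(cL/2+o(1))d$ eigenvalues.

We now compare with earlier work. Central limit theorems without normalization were proved by Johansson \cite{Johansson} for one-cut matrix models, by Breuer and Duits \cite{BD17} for biorthogonal ensembles with a banded recurrence whose coefficients converge, and by Bufetov and Gorin \cite{BG} from the asymptotics of Schur generating functions. In results of this kind the covariance is computed from the assumed asymptotics, and the free field is recognized afterwards; see also \cite{BF}. Theorem \ref{thm:main} shows that for polynomial ensembles no other answer is possible. It runs in the opposite direction to \cite{BPR}, where Gaussianity is deduced from conformal invariance, a Markov property and a moment bound. Condition (b) resembles the fourth moment theorem of Nualart and Peccati \cite{NP} for Wiener chaos. Soshnikov's theorem \cite{Soshnikov} on determinantal processes requires a Hermitian kernel and a diverging variance, and we have neither. Mesoscopic limits with variance \eqref{eq:H12} are known for regular models without source \cite{BD16,BL} and for the Gaussian potential with a source \cite{DJ}. With a general potential and a source of large rank, even the limiting density is hard to describe \cite{MS}, and we do not know of a published mesoscopic theorem in that setting.

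Several ingredients of the proofs are known. The Fay identity that we use is due to Fyodorov and Strahov \cite{FS} for unitary ensembles, was studied further in \cite{BOS}, and was extended to polynomial ensembles by Akemann, Strahov and W\"urfel \cite{ASW}. Cumulant formulas of the type \eqref{eq:cum} appear in \cite{BE}. On the level of formal series, the link between Fay identities and the Grunsky kernel \eqref{eq:Comega} is familiar in integrable systems \cite{Teo,ABDKS}. Those formal results do not address univalence or realization by probability measures. The proof of Theorem \ref{thm:phase} borrows the argument of Hudson's theorem \cite{Hudson} on non-negative Wigner functions.

\section{Proof}

Fix a polynomial ensemble. For distinct $z_1,\dots,z_m,w_1,\dots,w_m\in\cD$, we have the Fay identity \cite[Theorem 2.3]{ASW}
\begin{equation}\label{eq:Fay}
	\det\bigg[\frac1{z_i-w_j}\bigg]_{i,j=1}^m\E\prod_{i=1}^m\frac{P(z_i)}{P(w_i)}=\det\bigg[\frac1{z_i-w_j}\,\E\frac{P(z_i)}{P(w_j)}\bigg]_{i,j=1}^m.
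\end{equation}
Formally it belongs to the $\tau$ function $\sum_\nu\E[s_\nu(\lambda)]s_\nu(\mathbf t)$, whose Schur coefficients differ from those in \cite{BW} by factorials. Here is a proof under our integrability assumption. Evaluate the functions $(x-w_1)^{-1},\dots,(x-w_m)^{-1},1,x,\dots,x^{d-1}$ at the points $z_1,\dots,z_m,\lambda_1,\dots,\lambda_d$, one row for each point. The resulting Cauchy--Vandermonde determinant equals
\[
	\det\big[(z_i-w_j)^{-1}\big]\,\Delta(\lambda)\prod_{i=1}^mP(z_i)/P(w_i).
\]
Integrate it against $\det[\varphi_j(\lambda_k)]\prod\mu(d\lambda_k)$. We get $d!$ times the determinant in which the row of $\lambda_k$ is replaced by its integral against $\varphi_k\,d\mu$. The lower right $d\times d$ block has determinant $1/d!$, since \eqref{eq:PE} has mass one. Hence the left-hand side of \eqref{eq:Fay} is the determinant of the Schur complement of this block. The $(i,j)$ entry of the complement depends only on $z_i$ and $w_j$, and the case $m=1$ identifies it.

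Using the principal branch of the logarithm, set
\begin{equation}
\begin{gathered}
	\ell(z):=X\big(\log(z-\cdot)-\log|i-\cdot|\big),\\
	r(z,w):=\E\,e^{\ell(z)-\ell(w)},\qquad S(z,w):=\frac{r(z,w)}{z-w}.
\end{gathered}
\end{equation}
Then $\ell'=g$. The function $r$ is holomorphic on $\cD^2$ and satisfies
\begin{equation}\label{eq:rprop}
	r(z,z)=1,\qquad\partial_1r(z,z)=\partial_2r(z,z)=0,\qquad r(\bar z,\bar w)=\overline{r(z,w)}.
\end{equation}
The variables $e^{\ell(z)-\ell(w)}$ and $P(z)/P(w)$ differ by a deterministic factor of the form $\gamma(z)/\gamma(w)$, with $|\gamma(\bar z)|=|\gamma(z)|$. So \eqref{eq:Fay} also holds with $e^\ell$ in place of $P$.

Let $\kappa_k(z_1,\dots,z_k)$ be the joint cumulant of $g(z_1),\dots,g(z_k)$. For $k\ge2$ and distinct points of $\cD$,
\begin{equation}\label{eq:cum}
	\kappa_k(z_1,\dots,z_k)=(-1)^{k-1}\sum_{\sigma}\prod_{i=1}^kS(z_i,z_{\sigma(i)})-\frac{\delta_{k,2}}{(z_1-z_2)^2}.
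\end{equation}
Here and below $\sigma$ runs over the cycles of length $k$ on $\{1,\dots,k\}$. To see this, apply \eqref{eq:Fay} to the pairs $(z_i+\epsilon_i,z_i)$, multiply the $i$th row of both determinants by $\epsilon_i$, and expand modulo $\epsilon_1^2,\dots,\epsilon_k^2$. By Cauchy's determinant formula, the result is
\[
	\prod_{i<j}\Big(1+\frac{\epsilon_i\epsilon_j}{(z_i-z_j)^2}\Big)\,\E\,e^{\sum_i\epsilon_ig(z_i)}=\det\big[\delta_{ij}+\epsilon_iS(z_i,z_j)1_{i\ne j}\big].
\]
Now take logarithms and compare the coefficients of $\epsilon_1\cdots\epsilon_k$. A special case of \eqref{eq:cum} is
\begin{equation}\label{eq:var}
	\E|g(z)|^2=\frac{1-|r(z,\bar z)|^2}{4(\Im z)^2},\qquad |r(z,\bar z)|=\bigg|\E\frac{P(z)}{P(\bar z)}\bigg|.
\end{equation}
This proves the equivalence stated in \eqref{eq:phase}.

\subsection{Passage to the limit}

For a bounded Borel function $f$, let $\|f\|_*$ be the supremum of $(\E|X(f)|^2)^{1/2}$ over all polynomial ensembles of all sizes. This seminorm is invariant under affine changes of variable, and \eqref{eq:var} gives
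\begin{equation}\label{eq:resnorm}
	\big\|(z-\cdot)^{-1}\big\|_*\le\frac1{2|\Im z|}.
\end{equation}
For orthogonal polynomial ensembles, bounds of this kind were used in \cite{BD16}. If $f$ is real, then reweighting \eqref{eq:PE} by $e^{tX(f)}$ gives another polynomial ensemble. Therefore $\partial_t^2\log\E e^{tX(f)}\le\|f\|_*^2$, and
\begin{equation}\label{eq:subG}
	\E\,e^{tX(f)}\le e^{t^2\|f\|_*^2/2},\qquad t\in\R.
\end{equation}

For $f\in C_c^2(\R)$, let $\tilde f(x+iy)=(f(x)+iyf'(x))\theta(y)$, where $\theta\in C_c^\infty(\R)$ equals $1$ near $0$. Then $|\bar\partial\tilde f|\le C|y|\,\|f\|_{C^2}$, and the Cauchy--Pompeiu formula gives
\begin{equation}\label{eq:HS}
	X(f)=-\frac1\pi\int_{\C}\bar\partial\tilde f(z)\,g(z)\,d^2z.
\end{equation}
By \eqref{eq:resnorm}, $\|f\|_*\le C_I\|f\|_{C^2}$ if $f$ is supported in a bounded interval $I$. Conversely,
\begin{equation}\label{eq:approx}
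	(z-\cdot)^{-1}\text{ is a $\|\cdot\|_*$-limit of functions in }C^\infty_c(\R).
\end{equation}
Indeed, split $(z-x)^{-1}$ by a smooth dyadic partition of unity. The piece at $|x|\asymp2^k$, rescaled to unit size, has $C^2$ norm $O(2^{-k})$. Hence its seminorm is $O(2^{-k})$.

\begin{prop}\label{prop:limit}
Every sequence of polynomial ensembles has a subsequence along which $g_n$ converges in law to a field $g$ and $r_n$ converges locally uniformly on $\cD^2$ to a function $r$. Along it the variables $X_n(f)$, $f\in C_c^2(\R)$, converge jointly to \eqref{eq:HS}, and all joint moments of these variables and of the $g_n(z)$ converge. The cumulants of $g$ are holomorphic on $\cD^k$, and the pair $(g,r)$ satisfies \eqref{eq:rprop} and \eqref{eq:cum}.
\end{prop}

\begin{proof}
By \eqref{eq:resnorm}, $\E\int_B|g_n|^2d^2z$ is bounded for each compact $B\subset\cD$. So the $g_n$ are tight, by Montel's theorem. The part $|\Im z|<\delta$ of \eqref{eq:HS} is $O(\delta)$ in $L^2$, uniformly in $n$, and the rest is a continuous function of $g_n$. This gives the convergence of $X_n(f)$. The moments converge by \eqref{eq:subG}, which also shows that the cumulants are locally uniformly bounded.

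It remains to bound $r_n$. The variable $\Re(\ell_n(z)-\ell_n(w))$ does not change if $z$ or $w$ is conjugated. For $z,w\in\Hp$ it is $X_n(f)$ with $f(x)=\Re\int_w^z(\zeta-x)^{-1}d\zeta$. By \eqref{eq:resnorm}, $\|f\|_*$ is at most half the hyperbolic distance from $z$ to $w$. So \eqref{eq:subG} shows that $r_n$ is locally uniformly bounded on $\cD^2$, and Montel's theorem applies.
\end{proof}

We call such a $(g,r)$ a \emph{limit pair}. We say that it is \emph{split} if $r\equiv0$ on $\Hp\times\Hm$. By \eqref{eq:rprop}, $r$ then vanishes on $\Hm\times\Hp$ as well. We will use repeatedly that a holomorphic function on $\Hp\times\Hm$ is identically zero if it vanishes at $(z,\bar z)$ for all $z$ in an open set.

\subsection{From vanishing cumulants to a conformal map}

We need two rational identities. For distinct $u_1,\dots,u_k$ and $k\ge3$,
\begin{gather}
	\sum_\sigma\prod_{i}\frac1{u_i-u_{\sigma(i)}}=0,\label{eq:id0}\\
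	\sum_\sigma\bigg(\prod_i\frac1{u_i-u_{\sigma(i)}}\bigg)\sum_i(u_i-u_{\sigma(i)})^k=(-1)^{k-1}\binom{2k-2}{k-1}.\label{eq:id1}
\end{gather}
To prove them, give the edge $a\to b$ the weight $(u_a-u_b)^{-1}$. Inserting a point $l$ into this edge multiplies the weight by $(u_a-u_l)^{-1}-(u_b-u_l)^{-1}$. These factors sum to zero around a cycle, which is \eqref{eq:id0}. Along a path they telescope. Hence the paths from $j$ to $i$ through all other points have total weight
\[
	\frac1{u_j-u_i}\prod_{l\ne i,j}\frac{u_i-u_j}{(u_i-u_l)(u_j-u_l)}=\frac{(u_i-u_j)^{k-1}}{\Pi'(u_i)\Pi'(u_j)},\qquad\Pi(u):=\prod_l(u-u_l).
\]
The left-hand side of \eqref{eq:id1} is thus $\sum_{i,j}(u_i-u_j)^{2k-2}/(\Pi'(u_i)\Pi'(u_j))$. This is the divided difference of order $k-1$, in both variables, of $(u-v)^{2k-2}$. It equals the coefficient of $u^{k-1}v^{k-1}$.

\begin{prop}\label{prop:sym}
Let $(g,r)$ be a limit pair with $\kappa_3(z,z,w)=0$ for all $z,w\in\cD$. Then $r$ can be replaced by a symmetric function, with the same zeros, for which \eqref{eq:rprop} and \eqref{eq:cum} still hold. Consequently $\kappa_3\equiv0$. Moreover, with $Q:=1/S$ and $Q_{ij}:=Q(z_i,z_j)$,
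\begin{equation}\label{eq:k4}
	\kappa_4(z_1,z_2,z_3,z_4)=-2\,\frac{Q_{12}Q_{34}-Q_{13}Q_{24}+Q_{14}Q_{23}}{\prod_{i<j}Q_{ij}}
\end{equation}
at distinct points where no $r(z_i,z_j)$ vanishes.
\end{prop}

\begin{proof}
Write $r_{ij}=r(z_i,z_j)$ and $S_{ij}=S(z_i,z_j)$. By \eqref{eq:cum},
\begin{equation}\label{eq:k3}
	\kappa_3(z_1,z_2,z_3)=\frac{r_{12}r_{23}r_{31}-r_{13}r_{32}r_{21}}{(z_1-z_2)(z_2-z_3)(z_3-z_1)}.
\end{equation}
Let $z_3\to z_1=z$ and $z_2=w$. Using \eqref{eq:rprop}, the hypothesis becomes
\[
	r(z,w)\,\partial_zr(w,z)=r(w,z)\,\partial_zr(z,w).
\]
So on each component of $\cD^2$ where $r\not\equiv0$, the ratio $r(z,w)/r(w,z)$ does not depend on $z$. Exchanging the variables inverts the ratio, so it does not depend on $w$ either. On $\Hp^2$ and $\Hm^2$ it equals $1$. If the pair is not split, its value on $\Hp\times\Hm$ has modulus one, as we see by taking $w=\bar z$. Write this value as $b^{-2}$, and multiply $r$ by $b$ on $\Hp\times\Hm$ and by $\bar b$ on $\Hm\times\Hp$. This makes $r$ symmetric and preserves \eqref{eq:rprop} and all cyclic products.

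Now $\kappa_3\equiv0$ by \eqref{eq:k3}, and $S$ is antisymmetric. Set $\alpha=S_{12}S_{34}$, $\beta=S_{13}S_{24}$ and $\gamma=S_{14}S_{23}$. Then \eqref{eq:cum} reads $\kappa_4=-2(\alpha\beta+\beta\gamma-\alpha\gamma)$, which is \eqref{eq:k4}.
\end{proof}

The numerator in \eqref{eq:k4} is the Pl\"ucker quadric. So the fourth cumulant vanishes when $Q$ has rank two, and the conformal map will be the ratio of two of its columns.

\begin{prop}\label{prop:conf}
Let $(g,r)$ be a limit pair with $\kappa_3\equiv0$ and $\kappa_4\equiv0$. Then $g$ is some $\cG^\circ_\omega$ if the pair is split, and some $\cG_\omega$ otherwise.
\end{prop}

\begin{proof}
We may assume that $r$ is symmetric. In the split case let $D=\Hp$, and choose distinct $p,q\in\Hp$ with $r(p,q)\ne0$. Otherwise let $D=\cD$, choose $p\in\Hp$ with $r(p,\bar p)\ne0$, and set $q=\bar p$. In both cases $u:=Q(\cdot,p)$ and $v:=Q(\cdot,q)$ are meromorphic on $D$. Formula \eqref{eq:k4} at $(z,w,p,q)$ gives
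\[
	Q(p,q)\,Q(z,w)=u(z)v(w)-v(z)u(w)\qquad\text{on }D^2.
\]
Since $\partial_1Q(z,z)=1$, we have $u'v-v'u=Q(p,q)\ne0$. Thus $\omega:=u/v$ is meromorphic and non-constant on each component of $D$, with $\omega'=Q(p,q)/v^2$, and
\[
	S(z,w)=\frac{Q(p,q)}{v(z)v(w)(\omega(z)-\omega(w))}.
\]
It follows that for every cycle $\sigma$ and generic points of $D$,
\begin{equation}\label{eq:cyc}
	\prod_iS(z_i,z_{\sigma(i)})=\prod_i\frac{\omega'(z_i)}{\omega(z_i)-\omega(z_{\sigma(i)})}.
\end{equation}
The right-hand side does not change if $\omega$ is composed on the left with a M\"obius transformation.

By \eqref{eq:cum}, \eqref{eq:id0} and \eqref{eq:cyc}, we have $\kappa_2=C_\omega$ on $D^2$ and $\kappa_k=0$ on $D^k$ for $k\ge3$. In the split case the cumulants on $\Hm^k$ follow by conjugation, and every cycle that visits both half-planes contributes zero to \eqref{eq:cum}. So in both cases $g$ is Gaussian, with a covariance of the required form.

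Next, $\omega$ is injective on $D$. Suppose that $\omega(z)=\omega(w)$ with $z\ne w$. By the open mapping theorem we can move $z$ and $w$ slightly so that the common value is finite and $\omega'(z)\omega'(w)\ne0$. Then $C_\omega$ is unbounded near $(z,w)$, whereas $\kappa_2$ is holomorphic.

In the split case, $\omega$ is an injective map from $\Hp$ to the Riemann sphere. It omits some point, and we move that point to $\infty$. In the other case, \eqref{eq:rprop} gives $v(z)=\overline{u(\bar z)}$. Replace $\omega$ by $i(v+u)/(v-u)$. Then $\omega(\bar z)=\overline{\omega(z)}$ and $\omega(p)=i$. Injectivity on $\cD$ implies that $\omega(z)\ne\omega(\bar z)$, so $\omega$ takes no value in $\R\cup\{\infty\}$. Hence $\omega(\Hp)\subset\Hp$.
\end{proof}

\subsection{One-point conditions}

\begin{prop}\label{prop:one}
Let $(g,r)$ be a limit pair such that $g(z)$ is a Gaussian vector for each $z$ in a non-empty open subset of $\Hp$. Then $\kappa_3\equiv0$ and $\kappa_4\equiv0$.
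\end{prop}

\begin{proof}
By analytic continuation from $w=\bar z$,
\begin{equation}\label{eq:diagzero}
	\kappa_k(z,\dots,z,w,\dots,w)=0\qquad(k\ge3,\ z\in\Hp,\ w\in\Hm),
\end{equation}
with any numbers of entries $z$ and $w$. Choose a small disc $B\subset\Hp$ and a univalent function $\chi$ on $B$ with $\Sch\chi(z)=6\kappa_2(z,z)$. If the pair is not split, choose $B$ so that $r$ has no zeros on $B\times B^*$, where $B^*$ is the mirror image of $B$. Let
\[
	S_\chi(z,w):=\frac{\sqrt{\chi'(z)}\sqrt{\chi'(w)}}{\chi(z)-\chi(w)}.
\]

We first claim that $S=S_\chi$ on $B^2$. By \eqref{eq:rprop}, \eqref{eq:cum} and the choice of $\chi$, both $(z-w)S$ and $(z-w)S_\chi$ equal $1+\frac12\kappa_2(w,w)(z-w)^2+O(|z-w|^3)$. If the claim fails, then
\[
	S(z,w)/S_\chi(z,w)=1+a(w)(z-w)^k+O(|z-w|^{k+1})
\]
for some $k\ge3$ and $a\not\equiv0$. Insert this into \eqref{eq:cum}, for the same $k$, at the points $z_i=z+\epsilon u_i$. The cyclic sum of $S_\chi$ vanishes by \eqref{eq:id0}, and each cyclic product of $S_\chi$ is of order $\epsilon^{-k}$. Letting $\epsilon\to0$ and using \eqref{eq:id1}, we obtain
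\[
	\kappa_k(z,\dots,z)=\binom{2k-2}{k-1}a(z).
\]
This contradicts \eqref{eq:diagzero}, and the claim is proved. Hence all cumulants of order at least three vanish on $B^k$, and therefore on $\Hp^k$ and $\Hm^k$. This completes the split case.

Suppose that the pair is not split. By \eqref{eq:diagzero} and what was just shown, Proposition \ref{prop:sym} applies, and $\kappa_3\equiv0$. Extend $\chi$ to $B^*$ by reflection. Use $u=\chi(z)$ as a coordinate on each of the two discs, and replace $Q(z,w)$ by $Q(z,w)\sqrt{\chi'(z)}\sqrt{\chi'(w)}$. This changes the right-hand side of \eqref{eq:k4} only by a non-vanishing factor. Now $Q_{ij}=u_i-u_j$ whenever $z_i$ and $z_j$ lie in the same disc.

Let $z_1,z_2,z_3$ lie in one disc and $z_4$ in the other. Then \eqref{eq:k4} is a non-vanishing factor times the second divided difference of $Q(\cdot,u_4)$ at $u_1,u_2,u_3$. By \eqref{eq:diagzero}, the second derivative of $Q(\cdot,u_4)$ vanishes. So these cumulants vanish identically, and between the two discs $Q$ is affine in each variable.

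Finally let $z_1,z_2\in B$ and $z_3,z_4\in B^*$. Since $Q$ is affine in each variable,
\[
	Q_{13}Q_{24}-Q_{14}Q_{23}=\delta\,(u_1-u_2)(u_3-u_4)
\]
for a constant $\delta$. The right-hand side of \eqref{eq:k4} becomes $-2(1-\delta)/(Q_{13}Q_{14}Q_{23}Q_{24})$, and \eqref{eq:diagzero} forces $\delta=1$. Thus $\kappa_4$ vanishes on $(B\cup B^*)^4$, and so on $\cD^4$.
\end{proof}

\begin{prop}\label{prop:hudson}
If a limit pair $(g,r)$ is split, then $g$ is Gaussian.
\end{prop}

\begin{proof}
Let $Y=\sum_jc_jg(z_j)$ be a finite sum with $c_j\in\C$ and $z_j\in\Hp$. By \eqref{eq:subG} and Fatou's lemma, $\E e^{2\Re(sY)}\le e^{C|s|^2}$ for $s\in\C$. So $F(s):=\E e^{sY}$ is entire of order at most two. By \eqref{eq:cum}, every cumulant of order at least three that involves both $Y$ and $\bar Y$ vanishes. Therefore
\[
	\E\,e^{sY+t\bar Y}=F(s)\,\overline{F(\bar t)}\,e^{st\,\E|Y|^2}
\]
for small $s,t$, and by analyticity for all $s,t\in\C$. At $t=\bar s$ the left-hand side is the mean of a positive random variable. Hence $F$ has no zeros. By Hadamard's theorem $\log F$ is a polynomial of degree at most two, and so $Y$ is a Gaussian vector.
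\end{proof}

\subsection{Spiked GUE and the Loewner equation}

Let $\cL$ be the closure of the set of laws of fluctuation fields of polynomial ensembles for which $\mu$ is Lebesgue measure. By Proposition \ref{prop:limit}, $\cL$ is compact and moments are continuous on it. We construct elements of $\cL$ by two operations, and we will use the chain rule
\begin{equation}\label{eq:chain}
	C_{\omega\circ\psi}(z,w)=\psi'(z)\psi'(w)\,C_\omega(\psi(z),\psi(w))+C_\psi(z,w).
\end{equation}

\begin{prop}\label{prop:ops}
Suppose that the law of $g$ is in $\cL$. Then so are the laws of
\begin{enumerate}[label={\rm(\roman*)}]
\item $T'\cdot(g\circ T)$, for every automorphism $T$ of $\Hp$;
\item $\phi'\cdot(g\circ\phi)+\tilde g$, where $\phi$ is given by \eqref{eq:phi} and $\tilde g$ is an independent copy of $\cG_\phi$.
\end{enumerate}
\end{prop}

\begin{proof}
Both operations are continuous in law. So we may assume that $g$ comes from an ensemble \eqref{eq:PE} with $\mu(dx)=dx$.

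(i) It suffices to treat affine maps and $T(x)=-1/x$. The points $x_j=T^{-1}(\lambda_j)$ form a polynomial ensemble. In the second case this is because $\Delta(\lambda)=\Delta(x)\prod_jx_j^{1-d}$. Their fluctuation field is $T'\cdot(g\circ T)$, since $T'(z)/(T(z)-T(x))-1/(z-x)$ does not depend on $x$.

(ii) Let $H$ be an independent GUE matrix of size $N>d$, with density proportional to $e^{-N\Tr H^2/2}$. Let $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_d)$ and $M=H+(\Lambda\oplus0)$. We first check, as in \cite{CKW}, that the spectrum of $M$ is a polynomial ensemble. For distinct $a_j$, the eigenvalues of $H+{\rm diag}(a_1,\dots,a_N)$ have density
\[
	c_N\frac{\Delta(x)}{\Delta(a)}\det\big[e^{-N(x_k-a_j)^2/2}\big]_{j,k=1}^N.
\]
Let $N-d$ of the $a_j$ tend to zero. After row operations, the density given $\lambda$ becomes $c_{N,d}\Delta(x)/\Delta(\lambda)$ times the determinant whose rows are $x_k^le^{-Nx_k^2/2}$ for $0\le l<N-d$ and $\Psi(x_k,\lambda_j)$ for $1\le j\le d$. Here
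\[
	\Psi(x,\lambda):=e^{-N(x^2+\lambda^2)/2}\,\lambda^{d-N}\Big(e^{Nx\lambda}-\sum_{l<N-d}\frac{(Nx\lambda)^l}{l!}\Big).
\]
When we integrate against \eqref{eq:PE}, the factor $\Delta(\lambda)$ cancels, and the last $d$ rows become $\int\Psi(x_k,\lambda)\varphi_j(\lambda)d\lambda$. These functions have the required moments, because $\int(1+|x|)^{N-1}|\Psi(x,\lambda)|dx\le C(1+|\lambda|)^{d-1}$.

Now let $N\to\infty$ with $d$ fixed. If $R(z)$ is the upper left $d\times d$ block of $(z-H)^{-1}$, then
\begin{equation}\label{eq:spike}
	\Tr(z-M)^{-1}=\Tr(z-H)^{-1}+\partial_z\log\det(I_d-\Lambda R(z)).
\end{equation}
We use two classical facts about the GUE \cite{Johansson,PS}. The centered field $\Tr(z-H)^{-1}$ converges in law to $\cG_\phi$, and $R(z)\to I_d/\phi(z)$ in probability, locally uniformly on $\Hp$. So the last term of \eqref{eq:spike} converges in probability to
\[
	\sum_{j=1}^d\frac{\phi'(z)}{\phi(z)-\lambda_j}-d\,\frac{\phi'(z)}{\phi(z)}.
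\]
By eigenvalue interlacing, that term is bounded by $\pi d/\Im z$, so its mean converges too. After centering, \eqref{eq:spike} converges in law to the field in (ii).
\end{proof}

\begin{prop}\label{prop:real}
All the fields $\cG_\omega$ and $\cG^\circ_\omega$ exist and have laws in $\cL$.
\end{prop}

\begin{proof}
Let $\Sigma$ be the set of univalent $\omega:\Hp\to\Hp$ for which $\cL$ contains a Gaussian law with covariance $C_\omega$ on $\cD^2$. Since $\cL$ is compact, $\Sigma$ is closed among univalent self-maps of $\Hp$. It contains the identity, because one particle concentrated near a point gives the zero field in the limit. By Proposition \ref{prop:ops} and \eqref{eq:chain}, $\Sigma$ is stable under composition on the right with automorphisms and with $\phi$. In particular it contains all finite compositions of the maps
\[
	\phi_{c,\delta}(z):=c+\sqrt\delta\,\phi\big((z-c)/\sqrt\delta\big),\qquad c\in\R,\ \delta>0.
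\]
These satisfy $\phi_{c,\delta}(z)=z-\delta/(\phi_{c,\delta}(z)-c)$. Hence they increase the imaginary part, and
\begin{equation}\label{eq:euler}
	\phi_{c,\delta}(z)=z-\frac\delta{z-c}+O(\delta^2)
\end{equation}
uniformly in $c\in\R$ and $\Im z\ge y_0>0$.

Let $\Gamma$ be a simple arc that starts on $\R$ and otherwise lies in $\Hp$. By the chordal Loewner theorem \cite[Section 4.1]{Lawler}, read backwards in time, there are $\tau>0$ and a continuous function $c:[0,\tau]\to\R$ such that the flow
\[
	\partial_tF_t(z)=-\frac1{F_t(z)-c(t)},\qquad F_0(z)=z,
\]
gives a conformal map $F_\tau$ of $\Hp$ onto $\Hp\setminus\Gamma$. The vector field is bounded and Lipschitz on $\Im z\ge y_0$. By \eqref{eq:euler} and Gronwall's inequality, $\phi_{c((n-1)\delta),\delta}\circ\cdots\circ\phi_{c(0),\delta}$ with $\delta=\tau/n$ converges to $F_\tau$. Thus $\Sigma$ contains $F_\tau$, and with it every conformal map of $\Hp$ onto $\Hp\setminus\Gamma$.

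Now let $\omega:\Hp\to\Hp$ be univalent. Identify the domain $\Hp$ with the unit disc and compose $\omega$ on the right with $\zeta\mapsto s\zeta$, where $s\uparrow1$. This reduces us to the case where $\Omega=\omega(\Hp)$ is the interior of an analytic Jordan curve in $\Hp$. Let $\Gamma_n$ run vertically from $\R$ to a lowest point of $\partial\Omega$, and then along all of $\partial\Omega$ except a final arc of length $1/n$. By Carath\'eodory's kernel theorem \cite[Section 3.1]{Duren}, suitably normalized conformal maps onto $\Hp\setminus\Gamma_n$ converge to $\omega$. So $\omega\in\Sigma$.

Finally let $\omega:\Hp\to\C$ be univalent. By the same dilation we may assume that $\omega$ is bounded. Then $\omega+iL\in\Sigma$ for large $L$, and the covariance of $\cG_{\omega+iL}$ converges to that of $\cG^\circ_\omega$ as $L\to\infty$.
\end{proof}

\subsection{A lower bound for the variance}

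In this subsection we consider the model of Theorem \ref{thm:meso} for a fixed $d$, without rescaling. For $z=x+iy\in\Hp$, set
\[
	G(z):=\Tr(z-M)^{-1},\qquad h(z):=-\Im\E\,G(z).
\]
The function $h$ is positive and harmonic, and $h\le d/y$. The next estimate is a Cram\'er--Rao inequality. The source does not appear in it because $\Tr(AM)$ is linear in $M$.

\begin{prop}\label{prop:CR}
Let $\varepsilon:=Kdy/h+1/(4y^2h^2)$. For all $z\in\Hp$ and $b\in\C$,
\begin{equation}\label{eq:CR}
	1-\frac{y\,\partial_yh}h-2|b|\frac{y^2|\partial_z^2h|}h\le\sqrt{1+\varepsilon}\;\Big(4y^2\,\E\big|g(z)+b\,\overline{g(z)}\big|^2\Big)^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mono}
	\partial_yh\ge-\frac{Kd}2-\frac1{8y^3h}\quad\text{on }\Hp,\qquad h\le(2+K)d\quad\text{for }y\ge\frac1d.
\end{equation}
\end{prop}

\begin{proof}
The density of $M$ is proportional to $e^{-\cU}$, where $\cU(M)=d\Tr V_d(M)-\Tr(AM)$. We use the inner product $\Tr(MM')$. For a smooth compactly supported vector field $\xi$ on the Hermitian matrices, let $\delta\xi=\partial_\xi\cU-\dv\xi$. Integration by parts gives, for smooth $F$,
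\begin{equation}\label{eq:ibp}
	\E[F\,\delta\xi]=\E[\partial_\xi F],\qquad\E(\delta\xi)^2=\E\big[\nabla^2\cU(\xi,\xi)+{\rm tr}\,(D\xi)^2\big].
\end{equation}
For a real smooth function $v$, the derivative of $M\mapsto v(M)$ is a symmetric operator. Its $d^2$ eigenvalues are the divided differences $v[\lambda_j,\lambda_k]$. Also,
\[
	\nabla^2\cU(v(M),v(M))=d\sum_jV_d''(\lambda_j)v(\lambda_j)^2\le Kd\sum_jv(\lambda_j)^2.
\]

Let $v(\lambda)=(\bar z-\lambda)^{-1}$ and $T:=\sum_j|z-\lambda_j|^{-2}=-\Im G(z)/y$. Then $\sum_j|v(\lambda_j)|^2=T$ and $\sum_{j,k}|v[\lambda_j,\lambda_k]|^2=T^2$. Apply \eqref{eq:ibp} to $F=g(z)+b\,\overline{g(z)}$ and to the two fields $(\Re v)(M)$ and $(\Im v)(M)$, multiplied by a cutoff at a large radius. Combine the two fields into $v(M)$ and use the Cauchy--Schwarz inequality. The cutoff can then be removed by dominated convergence, since the fields, their derivatives and $\nabla F$ are bounded. The derivative of $F$ along $v(M)$ is
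\[
	\sum_j\frac1{(z-\lambda_j)^2(\bar z-\lambda_j)}+b\sum_j\frac1{(\bar z-\lambda_j)^3}=-\partial_zT+\frac b2\,\overline{G''(z)}.
\]
We conclude that
\begin{equation}\label{eq:CR0}
	\Big|\partial_z\E T-\frac b2\,\overline{\E G''(z)}\Big|^2\le\E|F|^2\,\big(\E T^2+Kd\,\E T\big).
\end{equation}
Here $\E T=h/y$, and $T$ has variance at most $1/(4y^4)$ by \eqref{eq:resnorm}. So the last factor in \eqref{eq:CR0} is at most $(1+\varepsilon)h^2/y^2$. On the left we have $|\E G''|=2|\partial_z^2h|$ and
\[
	|\partial_z(h/y)|\ge-\frac12\partial_y(h/y)=\frac h{2y^2}\Big(1-\frac{y\,\partial_yh}h\Big).
\]
This proves \eqref{eq:CR}.

For $b=0$, the right-hand side of \eqref{eq:CR} is at most $1+\varepsilon/2$ by \eqref{eq:resnorm}. This is the first inequality of \eqref{eq:mono}. For the second, suppose that $h(x+iy_0)>d$ with $y_0\ge1/d$. Since $h\le d/y$, there is a smallest $y_1\in(y_0,1]$ with $h(x+iy_1)=d$. Integrating the first inequality over $[y_0,y_1]$ gives
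\[
	h(x+iy_0)\le d+\frac{Kd}2+\frac1{16dy_0^2}\le(2+K)d.\qedhere
\]
\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:limit}, every limit field belongs to a limit pair. If the field is Gaussian, Proposition \ref{prop:conf} shows that it is $\cG_\omega$ or $\cG_\omega^\circ$. The converse is Proposition \ref{prop:real}.

The formulas \eqref{eq:diag} follow from \eqref{eq:Comega}. The second one shows that the two families are disjoint. The first one determines $\omega$ up to a M\"obius transformation. In case (I), the second one determines the pullback of the hyperbolic metric by $\omega$, so this transformation is an automorphism of $\Hp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criteria}]
By Proposition \ref{prop:limit}, (a) implies (b) and (c). By Propositions \ref{prop:one} and \ref{prop:conf}, (c) implies (a). Assume (b). By \eqref{eq:subG}, the $L^4$ norm of $X_n(f)$ is at most $C\|f\|_*$. So \eqref{eq:approx} extends (b) to every $f(x)=\Re\sum_jc_j/(z_j-x)$ with $z_j\in\Hp$. By polarization, $\kappa_3\equiv0$ and $\kappa_4\equiv0$ for every subsequential limit, and Proposition \ref{prop:conf} gives (a).
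\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
By \eqref{eq:var}, every subsequential limit pair has $r(z,\bar z)=0$ on an open set. Hence it is split. Now apply Propositions \ref{prop:hudson} and \ref{prop:conf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meso}]
The points $(\lambda_j-x_d)/\eta_d$ form a polynomial ensemble, with fluctuation field $g_d(z)=\eta_d\,g(x_d+\eta_dz)$. Set $h_d(z)=h(x_d+\eta_dz)/d$. The density assumption gives $h_d(i)\ge c/2$. By \eqref{eq:mono}, $h_d\le2+K$ for $y\ge1/(d\eta_d)$, and
\[
	\partial_yh_d\ge-\frac{K\eta_d}2-\frac1{8y^3(d\eta_d)^2h_d}.
\]
Take any subsequence along which $g_d$ converges in law to a field $g_\infty$ and $h_d$ converges locally uniformly to a function $h_\infty$. Then $h_\infty$ is positive, bounded and harmonic on $\Hp$, and $\partial_yh_\infty\ge0$. Harnack's inequality gives
\[
	(\partial_yh_\infty)(iy)\ge y^{-1}(\partial_yh_\infty)(i),\qquad y\ge1.
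\]
Since $h_\infty$ is bounded, $(\partial_yh_\infty)(i)=0$. By the minimum principle $\partial_yh_\infty\equiv0$, and so $h_\infty$ is a positive constant.

Now evaluate \eqref{eq:CR} at $x_d+\eta_dz$. There $\varepsilon=O(\eta_d+(d\eta_d)^{-2})$, and the left-hand side tends to $1$. Therefore
\[
	\E\big|g_\infty(z)+b\,\overline{g_\infty(z)}\big|^2\ge\frac1{4(\Im z)^2}\qquad(z\in\Hp,\ b\in\C).
\]
By \eqref{eq:resnorm}, equality holds at $b=0$. So Theorem \ref{thm:phase} shows that $g_\infty$ is some $\cG^\circ_\omega$. Since $b=0$ is a minimum, the term linear in $b$ vanishes, that is, $\E g_\infty(z)^2=0$. By \eqref{eq:diag}, $\omega$ is a M\"obius transformation. Hence the whole sequence $g_d$ converges to $\cG^\circ_{\rm id}$, and the rescaled statistic converges to the Gaussian variable \eqref{eq:HS}.

It remains to compute its variance. The bilinear form associated with \eqref{eq:H12}, evaluated on $(z-\cdot)^{-1}$ and $(w-\cdot)^{-1}$, is
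\[
	\frac1{4\pi^2}\bigg(\int_\R\frac{dx}{(z-x)(w-x)}\bigg)^2.
\]
This equals $0$ if $z$ and $w$ lie in the same half-plane, and $-(z-w)^{-2}$ otherwise. So it is the covariance of $\cG^\circ_{\rm id}$. The Cauchy--Pompeiu representation of $f$ converges absolutely in the norm defined by \eqref{eq:H12}, because $(z-\cdot)^{-1}$ has norm $1/(2|\Im z|)$. Thus the variance of \eqref{eq:HS} is \eqref{eq:H12}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} G. Akemann, E. Strahov and T. R. W\"urfel, Averages of products and ratios of characteristic polynomials in polynomial ensembles, \emph{Ann. Henri Poincar\'e} 21 (2020), arXiv:2003.08128.

\bibitem{ABDKS} A. Alexandrov, B. Bychkov, P. Dunin-Barkowski, M. Kazarian and S. Shadrin, KP integrability through the $x-y$ swap relation, preprint (2023).

\bibitem{BW} J. Baik and D. Wang, On a relationship between high rank cases and rank one cases of Hermitian random matrix models with external source, arXiv:1207.0389.

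\bibitem{BL} F. Bekerman and A. Lodhia, Mesoscopic central limit theorem for general $\beta$-ensembles, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018).

\bibitem{BPR} N. Berestycki, E. Powell and G. Ray, A characterisation of the Gaussian free field, \emph{Probab. Theory Related Fields} 176 (2020), arXiv:1802.01195.

\bibitem{BE} M. Berg\`ere and B. Eynard, Determinantal formulae and loop equations, arXiv:0901.3273.

\bibitem{BF} A. Borodin and P. L. Ferrari, Anisotropic growth of random surfaces in $2+1$ dimensions, \emph{Comm. Math. Phys.} 325 (2014).

\bibitem{BOS} A. Borodin, G. Olshanski and E. Strahov, Giambelli compatible point processes, \emph{Adv. in Appl. Math.} 37 (2006).

\bibitem{BD16} J. Breuer and M. Duits, Universality of mesoscopic fluctuations for orthogonal polynomial ensembles, \emph{Comm. Math. Phys.} 342 (2016).

\bibitem{BD17} J. Breuer and M. Duits, Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients, \emph{J. Amer. Math. Soc.} 30 (2017).

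\bibitem{BG} A. Bufetov and V. Gorin, Fluctuations of particle systems determined by Schur generating functions, \emph{Adv. Math.} 338 (2018).

\bibitem{CKW} T. Claeys, A. B. J. Kuijlaars and D. Wang, Correlation kernels for sums and products of random matrices, \emph{Random Matrices Theory Appl.} 4 (2015).

\bibitem{DJ} M. Duits and K. Johansson, On mesoscopic equilibrium for linear statistics in Dyson's Brownian motion, \emph{Mem. Amer. Math. Soc.} 255 (2018).

\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{FS} Y. V. Fyodorov and E. Strahov, An exact formula for general spectral correlation function of random Hermitian matrices, \emph{J. Phys. A} 36 (2003).

\bibitem{Hudson} R. L. Hudson, When is the Wigner quasi-probability density non-negative?, \emph{Rep. Math. Phys.} 6 (1974).

\bibitem{Johansson} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998).

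\bibitem{KS} A. B. J. Kuijlaars and D. Stivigny, Singular values of products of random matrices and polynomial ensembles, \emph{Random Matrices Theory Appl.} 3 (2014).

\bibitem{Lawler} G. F. Lawler, \emph{Conformally Invariant Processes in the Plane}, American Mathematical Society, 2005.

\bibitem{MS} A. Mart\'inez-Finkelshtein and G. L. F. Silva, Spectral curves, variational problems and the Hermitian matrix model with external source, \emph{Comm. Math. Phys.} 383 (2021), arXiv:1907.08108.

\bibitem{NP} D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} 33 (2005).

\bibitem{Pastur} L. Pastur, Limiting laws of linear eigenvalue statistics for Hermitian matrix models, \emph{J. Math. Phys.} 47 (2006).

\bibitem{PS} L. Pastur and M. Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}, American Mathematical Society, 2011.

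\bibitem{Soshnikov} A. Soshnikov, Gaussian limit for determinantal random point fields, \emph{Ann. Probab.} 30 (2002).

\bibitem{Teo} L.-P. Teo, Analytic functions and integrable hierarchies: characterization of tau functions, \emph{Lett. Math. Phys.} 64 (2003).

\end{thebibliography}

\end{document}
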